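# The Recovery Level of the BIC Context Tree Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract—** The Bayesian information criterion (BIC) context tree estimator, with unrestricted hypothetical trees, is studied when the recovery level $K(n)$ grows with the sample size $n$. Talata and Duncan proved strong consistency under exponential mixing and non-nullness, if $K(n)$ is at most a small multiple of $\log n$ and each internal node to be recovered carries information at least $(\log^{1+\varepsilon}n)/\sqrt n$. Here the process is assumed to be $\phi$-mixing with $\sum_i\sqrt{\phi(2^i)}<\infty$, and, for binary alphabets only, to have at most $n^{1/2-\varepsilon}$ contexts shorter than $K(n)$. A constant times $(\log^2n)/n$ is shown to suffice with no condition on the transition probabilities, and a constant times $(\log n)/n$ for non-null processes. For non-null processes, BIC fails below $(c-\varepsilon)(\log n)/n$, where $c=(|A|-1)^2/2$ and $A$ is the alphabet, and $c$ is the exact threshold for trees of subexponential growth. For positive and continuous transition probabilities and truncated trees of size $n^{\gamma+o(1)}$, every constant above $(\sqrt c+\sqrt\gamma)^2$ suffices. For $0<\gamma<1$, no smaller constant suffices for all such processes.

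**Index Terms—** Bayesian information criterion (BIC), context tree, infinite memory, large-scale typicality, $\phi$-mixing, sharp threshold.

## I. INTRODUCTION

Let $\{X_t,\ t\in\mathbb Z\}$ be a stationary ergodic process with values in a finite set $A$, $|A|\ge2$, and let $\mathcal F_t=\sigma(X_i,\ i\le t)$. A string $s$ has length $l(s)$ and probability $Q(s)=\mathbb P(X_1^{l(s)}=s)$, and $Q(a|s)=Q(sa)/Q(s)$ when $Q(s)>0$. The notation $s\preceq u$ means that $s$ is a suffix of $u$. Logarithms are natural.

Context trees, introduced by Rissanen [17], record how much of the past is needed to predict the next symbol. The nodes of such a tree $T$ are strings, the root is the empty string, and each internal node $s$ has the $|A|$ children $bs$, $b\in A$. A finite tree is identified with its set of leaves. The truncation $T|_K$ is the tree whose internal nodes are the internal nodes of $T$ shorter than $K$.

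**Definition 1.1:** A string $s$ with $Q(s)>0$ is an internal node of the context tree $T_0$ of the process if the law of $X_0$ given $\mathcal F_{-1}$ is not almost surely constant on the event that $X_{-\infty}^{-1}$ ends with $s$. The leaves of $T_0$ with positive probability are called contexts.

The tree $T_0$ may be infinite. An estimator $\hat T_n$ based on $X_1^n$ is therefore required to satisfy

$$\hat T_n|_{K(n)}=T_0|_{K(n)}\quad\text{eventually almost surely as } n\to\infty, \tag{1}$$

where $K(n)$ is a nondecreasing sequence, the recovery level.

Csiszár and Shields [6] proved that BIC estimates the order of a Markov chain consistently without a prior bound. For context trees and constant $K$, Csiszár and Talata [7] proved (1) with hypothetical trees of depth $o(\log n)$. Garivier [8] removed the depth bound for finite $T_0$, and Talata and Duncan [19] removed it in general.

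The main theorem of [19] is the closest earlier result. It proves (1) under exponential $\psi$-mixing, with the nonzero transition probabilities bounded away from zero. It requires $K(n)\le\alpha\log n$ for a small unspecified $\alpha$, and an information quantity attached to the internal nodes must be at least $(\log^{1+\varepsilon}n)/\sqrt n$. Its authors expected this rate to be best possible and asked whether the conditions on the process could be weakened.

Garivier and Leonardi [9] later gave finite-sample error bounds. Their underestimation bound is stated for fixed $K$, under summable continuity rates and weak non-nullness. At unrestricted depth, their overestimation bound needs a larger penalty than that of BIC. Garivier and Lerasle [10] proved oracle inequalities for geometrically $\phi$-mixing processes and a sufficiently large multiple of the BIC penalty. The growth of Markov order estimates is studied in [18], and other estimators, aimed at the transition probabilities, in [2], [15].

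**Definition 1.2:** Let $\phi(k)$ be the least number such that $|\mathbb P(E|\mathcal F_0)-\mathbb P(E)|\le\phi(k)$ almost surely for all $E\in\sigma(X_t,\ t\ge k)$. The process satisfies the mixing condition if

$$\sum_{i\ge0}\sqrt{\phi(2^i)}<\infty. \tag{2}$$

This is Ibragimov's condition [13]. It holds under exponential $\psi$-mixing, and already when $\phi(k)=O(\log^{-3}k)$.

The main result of this paper lowers the information required in [19] from order $n^{-1/2}$ to order $n^{-1}$, up to logarithmic factors, under (2) and without non-nullness. No bound is imposed on $K(n)$ if $|A|\ge3$. If $|A|=2$, the number of contexts shorter than $K(n)$ must be at most $n^{1/2-\varepsilon}$, and the exponent $1/2$ cannot be raised. For non-null processes satisfying (2), a converse shows that the right order is exactly $(\log n)/n$. Sharp constants are obtained in two cases.

The results are stated in Section II and proved in Section III. Section IV discusses them.

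## II. CONSISTENCY RESULTS

Let $N_n(w)$ be the number of occurrences of $w$ in $X_1^n$, and let $\mathrm{ML}_n(s)=\max_p\prod_ap(a)^{N_n(sa)}$, where $p$ ranges over the distributions on $A$.

**Definition 2.1:** The BIC estimator $\hat T_n$ is any minimizer, over all finite context trees $T$, of

$$-\sum_{s\in T}\log\mathrm{ML}_n(s)+\frac{|A|-1}{2}\,|T|\log n .$$

Pruning at a node with $\mathrm{ML}_n(s)=1$ lowers the criterion. Hence every internal node of $\hat T_n$ is followed in the sample by two different symbols. In particular the minimizers are "reasonable" in the sense of [19], so $\hat T_n$ is the estimator considered there.

Let $\mathcal G(s)$ be the family of finite complete trees with root $s$ and at least one internal node. Let $m(S)$ be the number of internal nodes of $S\in\mathcal G(s)$. Since $|S|-1=(|A|-1)m(S)$, each internal node costs $c\log n$, where

$$c=(|A|-1)^2/2 .$$

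For $x,y\ge0$ and $0<\theta<1$ put

$$h_\theta(x,y)=\frac{\theta x+(1-\theta)y-x^\theta y^{1-\theta}}{\theta(1-\theta)},\qquad h_1(x,y)=x\log\frac xy-x+y .$$

**Definition 2.2:** For $S\in\mathcal G(s)$ and $0<\theta\le1$, let

$$I_\theta(S)=\min_\pi\sum_{u\in S,\,a\in A}h_\theta\big(Q(ua),\pi(u,a)\big),$$

where $\pi$ ranges over the product arrays $\pi(u,a)=r(u)p(a)$, with $r\ge0$ and $p$ a distribution. Further, let

$$\Delta_\theta(s)=\sup_{S\in\mathcal G(s)}\frac{I_\theta(S)}{m(S)},\qquad \delta_\theta(K)=\min\{\Delta_\theta(s):\ s\text{ internal in }T_0,\ l(s)<K\},$$

with $\min\emptyset=\infty$.

**Remark 2.3:** For $\theta=1$,

$$I_1(S)=\sum_{u\in S,\,a\in A}Q(ua)\log\frac{Q(a|u)}{Q(a|s)}\le Q(s)\log|A| .$$

The quantity used in [19] is the maximum of $I_1(S)/|S|$ over trees of bounded depth, so it is at most $\Delta_1(s)$. For $\theta<1$, $I_\theta$ is an unnormalized analog of the Rényi measure of dependence in [14], [20].

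Given $K(n)$, let $W_n$ be the set of contexts shorter than $K(n)$, and put

$$\gamma=\limsup_{n\to\infty}\frac{\log\big|T_0|_{K(n)}\big|}{\log n},\qquad \gamma_0=\limsup_{n\to\infty}\frac{\log(1+|W_n|)}{\log n}\le\gamma .$$

The main result is the following.

**Theorem 2.4:** Assume (2), and if $|A|=2$ assume $\gamma_0<1/2$. If for some $0<\theta<1$

$$\liminf_{n\to\infty}\frac{n\,\delta_\theta(K(n))}{\log n}>\frac c\theta+\frac\gamma{1-\theta}, \tag{3}$$

then the BIC estimator satisfies (1).

*Proof:* See Section III.

Call the process *non-null* if

$$q=\inf\{Q(a|s):\ s\text{ internal in }T_0,\ Q(sa)>0\}>0 .$$

Call it *positive and continuous* if $Q(a|s)$ is bounded away from zero over all $a$ and $s$, and $\sup\{|Q(a|u)-Q(a|s)|:\ a\in A,\ l(s)=l,\ u\succeq s\}\to0$ as $l\to\infty$.

**Corollary 2.5:** Assume (2), and if $|A|=2$ assume $\gamma_0<1/2$. Put $x_n=n\,\delta_1(K(n))/\log n$. Each of the following conditions implies (1):

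(a) $\liminf x_n/\log n>2(c+\gamma)$;

(b) the process is non-null and $\liminf x_n>4(c+\gamma)/q$;

(c) the process is non-null, $\gamma=0$, and $\liminf x_n>c$;

(d) the process is positive and continuous, and $\liminf x_n>(\sqrt c+\sqrt\gamma)^2$.

The following converse applies to every individual process in its class.

**Theorem 2.6:** Let the process be non-null and satisfy (2), and let $\varepsilon>0$. Eventually almost surely, $\hat T_n|_K\ne T_0|_K$ for every $K$ with $\delta_1(K)\le(c-\varepsilon)(\log n)/n$.

For infinite $T_0$, let $\hat K_n=\max\{K:\hat T_n|_K=T_0|_K\}$ be the level actually recovered, and let $K^*(x)=\sup\{K:\delta_1(K)\ge x\}$.

**Corollary 2.7:** Let the process be non-null, satisfy (2), and have infinite $T_0$. If $|A|=2$, assume that it has at most $e^{o(K)}$ contexts shorter than $K$. Then for $0<\varepsilon<c$ and $C>4(c+1)/q$, eventually almost surely,

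$$K^*\Big(C\,\frac{\log n}n\Big)\le\hat K_n\le K^*\Big((c-\varepsilon)\frac{\log n}n\Big).$$

If $\big|T_0|_K\big|=e^{o(K)}$, then $C=c+\varepsilon$ can be taken.

The next theorem shows that the constant in Corollary 2.5(d), the binary restriction, and the order $(\log n)/n$ cannot be improved.

**Theorem 2.8:** Let $0<\gamma<1$ and $x>0$. In each case below there are a positive and continuous, exponentially $\psi$-mixing process and a nondecreasing $K(n)$, with exponents $\gamma_0=\gamma$ and $\liminf x_n\ge x$, for which (1) fails:

(a) for the BIC estimator, if $x<(\sqrt c+\sqrt\gamma)^2$;

(b) for the BIC estimator and arbitrary $x$, if $|A|=2$ and $\gamma>1/2$;

(c) for any prescribed estimator, if $x<\gamma$.

The mixing condition displayed in [19] concerns only pairs of occurrences of one string. A condition of that kind also gives nearly the rate $1/n$.

**Theorem 2.9:** Instead of (2), assume that

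$$\sum_{k\ge0}\Big[\mathbb P\big(X_{l+k+1}^{2l+k}=w\mid X_1^l=w\big)-Q(w)\Big]^+,\qquad l=l(w),$$

is bounded uniformly over the strings $w=ua$ with $u$ a node of $T_0$ and $Q(w)>0$. Let $0<\varepsilon\le1/2$, $0<\alpha<\varepsilon/\log|A|$, and $K(n)\le\alpha\log n$. Suppose that, for large $n$, each internal node $s$ of $T_0$ shorter than $K(n)$ has some $S\in\mathcal G(s)$ with leaves of length at most $\alpha\log n$ and $I_1(S)/m(S)\ge n^{-1+\varepsilon}$. Then the BIC estimator satisfies (1).

**Remark 2.10:** The hypotheses of [19, Theorem 2.7] are read here as they are used in its proof. The information bound is taken at all levels below $K(n)$, and the mixing condition is taken for the strings $ua$ as well as for the nodes $u$. That theorem is then contained in the case $\varepsilon=1/2$ of Theorem 2.9. For exponentially $\psi$-mixing processes it is also contained in Corollary 2.5(a). Neither statement uses non-nullness.

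## III. CONSISTENCY PROOFS

Constant processes are trivial and are excluded. For $S\in\mathcal G(s)$ put

$$G_n(S)=\sum_{u\in S}\log\mathrm{ML}_n(u)-\log\mathrm{ML}_n(s).$$

The additivity of BIC gives

$$G_n(S)\le c\,m(S)\log n\quad\text{for all }S\in\mathcal G(s),\ \text{if $s$ is a leaf of }\hat T_n, \tag{4}$$

$$G_n(S)\ge c\,m(S)\log n\quad\text{if $S\in\mathcal G(s)$ is the part of $\hat T_n$ growing from $s$.} \tag{5}$$

If $\hat T_n|_K\ne T_0|_K$, consider a shortest string that is internal in exactly one of the two trees. It is shorter than $K$. Almost surely, it is either an internal node of $T_0$ that is a leaf of $\hat T_n$ (underestimation), or a context that is internal in $\hat T_n$ (overestimation).

For a nonnegative vector $x$ on $A$ with sum $|x|$, and a distribution $p$, let $F_p(x)=\sum_ax_a\log\big(x_a/(|x|p(a))\big)$. Write $N_n(u\cdot)=(N_n(ua))_{a\in A}$. A time $t$ is counted in $N_n(s\cdot)$ but in no $N_n(u\cdot)$, $u\in S$, only if $X_1^{t-1}$ is an internal node of $S$. Call such times *dropped*; they lie in $(l(s),\,l(s)+m(S)]$. For every $p$,

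$$\min_\pi\sum_{u\in S,\,a}h_1\big(N_n(ua),\pi(u,a)\big)\le G_n(S)\le\sum_{u\in S}F_p\big(N_n(u\cdot)\big)+\sum_{t\text{ dropped}}\log\frac1{p(X_t)} . \tag{6}$$

Indeed, the left side is $G_n(S)$ computed without the dropped times, and including them can only decrease $\mathrm{ML}_n(s)$. The right side follows from $\mathrm{ML}_n(s)\ge\prod_ap(a)^{N_n(sa)}$.

Two elementary bounds will be used:

$$h_\theta(x,y)\ge\max(1,x/y)^{\theta-1}h_1(x,y), \tag{7}$$

$$(\sqrt x-\sqrt y)^2\le h_1(x,y)\le\big(2+\log^+(x/y)\big)(\sqrt x-\sqrt y)^2 . \tag{8}$$

The first follows from $h_\theta(x,y)=y\int_1^{x/y}(x/y-t)t^{\theta-2}dt$. The lower bound in (8) is standard. The upper bound follows from (7) with $\theta=1/2$ if $x\le y$, and from $\log z\le(z^2-1)/(2z)$ with $z=\sqrt{x/y}$ otherwise.

For $B\ge1$ define the truncated divergence

$$d_B(x,y)=\max_{|f|\le B}\,[fx-y(e^f-1)] .$$

It is subadditive in the pair $(x,y)$, is $B$-Lipschitz in $x$, and satisfies

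$$\tfrac14(\sqrt x-\sqrt y)^2\le d_B(x,y)\le Bx+y . \tag{9}$$

For the lower bound, take $f$ to be the point of $[-1,1]$ nearest to $\log(x/y)$.

Under (2) there are $C_0$ and $\lambda<1$ with

$$\mathbb P(X_1^{l(w)}=w\mid\mathcal F_0)\le C_0\lambda^{l(w)}\quad\text{for all }w. \tag{10}$$

To see this, choose $k$ with $\max_aQ(a)+\phi(k)<1$ and consider the times $k,2k,\dots$. For $i<j$, the event $X_{i-l+1}^i=X_{j-l+1}^j$ prescribes $X_{j-l+1}^j$ as a function of $X_{-\infty}^{j-l}$, so its probability is at most $C_0\lambda^l$. With $C_1=4/\log(1/\lambda)$, the Borel–Cantelli lemma gives, almost surely for large $N$:

$$\text{no string of length at least }C_1\log N\text{ ends at two different times in }[0,N]. \tag{11}$$

The theorems rest on four lemmas, which are stated first and then proved in order.

**Lemma 3.1:** Let $\bar\phi$ be nonincreasing with $\sum_i\sqrt{\bar\phi(2^i)}<\infty$, and let $B\ge1$, $\eta>0$. There is an integer $L$ with the following property. Let $f_t=f(X_{t-\ell+1}^t)$, with arbitrary $\ell$, satisfy

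- $|\mathbb P(E|\mathcal F_0)-\mathbb P(E)|\le\bar\phi(j)$ for all $j\ge1$ and $E\in\sigma(f_t,\ t\ge j)$;
- $|f_1|+\dots+|f_L|\le B$ almost surely.

Put $\sigma^2=\mathbb Ef_0^2$, $Z_n=\sum_{t=1}^n(f_t-\mathbb Ef_0)$, and $\kappa=L^{-1}\log\mathbb Ee^{Z_L}+\eta\sigma^2$. Then for each fixed $H$, uniformly over such $f$ with $\sigma^2\le H(\log N)/N$,

$$\mathbb E\max_{n\le N}e^{Z_n-n\kappa}\le N^{o(1)} .$$

**Lemma 3.2:** Assume (2). Let $V_n$ be a nondecreasing sequence of deterministic sets of strings with $|V_n|\le n^{\gamma+o(1)}$, and let $B\ge1$, $\varepsilon>0$. Eventually almost surely, for all $s\in V_n$ and all $S\in\mathcal G(s)$,

$$D_n(S):=\sum_{u\in S,\,a\in A}d_B\big(N_n(ua),nQ(ua)\big)\le\big(\gamma+\varepsilon\,m(S)\big)\log n .$$

**Lemma 3.3:** Let $s$ be internal in $T_0$, $S\in\mathcal G(s)$, and $0<\theta<1$.

(a) For every $n\ge1$, $I_1(S)\le\big(2+\log(n|A|)\big)\big(I_{1/2}(S)+2/n\big)$.

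(b) If $q>0$, then $I_\theta(S)\ge\theta q^{(1-\theta)/\theta}I_1(S)$.

(c) If all $Q(ua)$ are positive and $Q(a|u)Q(a'|u')\le R\,Q(a'|u)Q(a|u')$ for all $u,u'\in S$ and $a,a'\in A$, then $I_\theta(S)\ge R^{\theta-1}I_1(S)$.

**Lemma 3.4:** Let $W_n$ be a nondecreasing sequence of deterministic sets of contexts of lengths $O(\log n)$, with $|W_n|\le n^{\gamma_0+o(1)}$ and $\gamma_0<c$. Without any mixing assumption, eventually almost surely no member of $W_n$ is internal in $\hat T_n$.

*Proof of Lemma 3.1:* Steps 1 and 2 adapt classical arguments of Ibragimov [13] and Peligrad [16]. Put $\rho(j)=2\sqrt{\bar\phi(j)}$. By the covariance inequality of [12], $\rho(j)$ bounds the correlation between any square integrable $\mathcal F_0$-measurable variable and any square integrable function of $f_j,f_{j+1},\dots$. The constants $C_2,C_3,C_4$ below depend only on $\bar\phi$ and $B$.

*Step 1: variance.* Let $v_i=\max_{n\le2^i}\|Z_n\|_2$. Split a sum of at most $2^{i+1}$ terms into two sums of at most $2^i$ terms, and shift the second by $g=\lceil2^{i/3}\rceil$. This gives

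$$v_{i+1}\le(2+2\rho(g))^{1/2}v_i+2g\sigma .$$

Since $\sum_i\rho(\lceil2^{i/3}\rceil)<\infty$, the sequence $2^{-i/2}v_i$ is bounded by a constant times $\sigma$. Thus $\mathbb EZ_n^2\le C_2n\sigma^2$ for all $n$.

*Step 2: short sums.* Let $y=4B+2$ and $\varepsilon_0=e^{-3y}/3$. Choose $r$ with $\bar\phi(r)\le\varepsilon_0$, and require $L\ge r$. The absolute values of any $r$ consecutive terms of $Z_n$ then sum to at most $2B$. Call $n$ *short* if $C_2n\sigma^2\le\varepsilon_0$. Fix a short $n$, and put $M_n=\max_{j\le n}|Z_j|$.

Let $\tau$ be the first time at which $|Z_\tau|>2B+2$. On $\{\tau\le n\}$, the event $|Z_n-Z_{\min(\tau+r,n)}|\le1$ implies $|Z_n|>1$. By Chebyshev's inequality and mixing, its conditional probability given $\mathcal F_\tau$ is at least $1-2\varepsilon_0\ge1/2$. Hence

$$\mathbb P(M_n>2B+2)\le2C_2n\sigma^2\le2\varepsilon_0 .$$

Next let $\tau$ be the first time at which $|Z_\tau|>x$, where $x\ge0$. If $M_n>x+y$, then a partial sum starting at $\tau+r$ exceeds $2B+2$ in absolute value. Therefore

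$$\mathbb P(M_n>x+y\mid\mathcal F_0)\le3\varepsilon_0\,\mathbb P(M_n>x\mid\mathcal F_0).$$

Iteration gives $\mathbb P(M_n>iy|\mathcal F_0)\le e^{-3iy}$ and $\mathbb P(M_n>(i+1)y)\le2C_2n\sigma^2e^{-3iy}$. Together with Step 1, this yields, for short $n$,

$$\mathbb E[e^{2M_n}\mid\mathcal F_0]\le C_3,\qquad\mathbb E(e^{Z_n}-1)^2\le C_3n\sigma^2 . \tag{12}$$

*Step 3: doubling.* Let $\Gamma(n)=\log\mathbb Ee^{Z_n}\ge0$. For short $n$ write $Z_{2n}=Z_n+U+V$, where $U$ consists of the $g=\lceil\sqrt n\rceil$ terms following time $n$. Use

$$e^{U+V}=e^V+(e^U-1)e^V .$$

By (12), the covariance of $e^{Z_n}$ with $e^V$ is at most $C_3\rho(g)n\sigma^2$. Conditioning on $\mathcal F_{n+g}$ gives $\|(e^U-1)e^V\|_2^2\le C_3^2g\sigma^2$. Consequently

$$\Gamma(2n)\le2\Gamma(n)+C_4n\sigma^2\big(\rho(g)+\sqrt{g/n}\big).$$

The last factor is summable over the powers $n$ of two. Take $L\ge r$ to be a power of two so large that $C_4$ times its sum over $n=L,2L,4L,\dots$ is at most $\eta$. Then $\Gamma(b)\le b\kappa$ for every short $b$ of the form $2^iL$.

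*Step 4: long sums.* Let $b$ be the largest number of this form with $C_2bH(\log N)/N\le\varepsilon_0$. Then $b$ is short, $b\to\infty$, and $J=\lceil N/b\rceil=O(\log N)$. Put $a_j=\mathbb Ee^{Z_{jb}}$, and fix $\zeta>0$ and an integer $g$. For $j\ge1$ write $Z_{(j+1)b}-Z_{jb}=U+V$, where $U$ consists of the first $g$ terms.

By mixing and (12), $\mathbb P(e^V>z|\mathcal F_{jb})$ exceeds $\mathbb P(e^V>z)$ by at most $\min(\bar\phi(g),C_3z^{-2})$. Integration over $z$ gives

$$\mathbb E[e^V|\mathcal F_{jb}]\le\mathbb Ee^V+2\sqrt{C_3\bar\phi(g)}\le e^{\Gamma(b)}+C_3\sqrt g\,\sigma+2\sqrt{C_3\bar\phi(g)} .$$

Conditioning first on $\mathcal F_{jb+g}$, and then applying the Cauchy–Schwarz inequality given $\mathcal F_{(j-1)b}$, gives

$$\mathbb E\big[e^{Z_{jb}}|e^U-1|e^V\big]\le C_3^{3/2}\big(C_3g\sigma^2+e^{4Bg}\bar\phi(b)\big)^{1/2}a_{j-1} .$$

Choosing first $g$ and then $N$ large, it follows that

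$$a_{j+1}\le(e^{\Gamma(b)}+\zeta)a_j+\zeta a_{j-1} .$$

By induction, $a_j\le(e^{\Gamma(b)}+2\zeta)^j\le e^{jb\kappa+2\zeta j}$. Applying (12) to the block containing $n$ now gives

$$\mathbb E\max_{n\le N}e^{Z_n-n\kappa}\le C_3Je^{2\zeta J} .$$

Since $\zeta$ is arbitrary and $J=O(\log N)$, the lemma follows. ∎

*Proof of Lemma 3.2:* Assume $\varepsilon\le1$. Put $C_5=2C_1\log|A|+2$ and $k=\lceil4C_5/\varepsilon\rceil$. Choose $0<\eta<1/4$ with $(1-2\eta)(\gamma+\varepsilon/4)>\gamma$.

Let $N_n^*(w)$ count the times in $[1,n]$ at which $w$ ends in the two-sided process. The difference $N_n^*(w)-N_n(w)$ counts only times before $l(w)$. By (11) with $N=l(w)$, it is almost surely bounded uniformly in $n$ and $w$. For a string $v$ put

$$\mathcal W(v)=\{uva:\ u\in A^k,\ a\in A\},\qquad\Lambda_n(v)=\sum_{w\in\mathcal W(v)}d_B\big(N_n^*(w),nQ(w)\big).$$

*Step 1: mixing, uniformly in $v$.* Let $f$ vanish outside $\mathcal W(v)$, with $|f|\le B$, and let $\ell=l(v)+k+1$. Let $E\in\sigma(f_t,\ t\ge j)$. If $j\ge2\ell$, the first hypothesis of Lemma 3.1 holds for $E$ with bound $\phi(\lceil j/2\rceil)$.

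If $j<2\ell$, replace $f_j,\dots,f_{2\ell-1}$ by zeros. By (10), this changes $E$ on an event whose conditional probability given $\mathcal F_0$ is at most

$$\sum_{t=j}^{2\ell-1}C_0\lambda^{\min(t-1,\,l(v))}\le C\lambda^{j/4},$$

where $C$ depends on $k$ but not on $v$. The modified event depends only on $X_{\ell+1},X_{\ell+2},\dots$. Hence $\bar\phi(j)=\phi(\lceil j/2\rceil)+2C\lambda^{j/4}$ serves for all $v$.

Let $L$ be given by Lemma 3.1 for $\bar\phi$, $B$, and $\eta'=\eta e^{-B}/4$. Call $v$ *regular* if two occurrences of $v$ cannot end at distance less than $L$. An irregular string has a period less than $L$, so there are at most $|A|^L$ irregular strings of each length. (Separating strings by their periods is familiar from Poisson approximation; see [1].) Put $L_v=1$ for regular $v$, and $L_v=L$ otherwise.

Let $\chi(z)=e^z-1-z$. For regular $v$, at most one of $f_1,\dots,f_L$ is nonzero, so $\log\mathbb Ee^{Z_L}\le L\,\mathbb E\chi(f_0)$. For every $v$, Jensen's inequality gives $\log\mathbb Ee^{Z_L/L}\le\mathbb E\chi(f_0)$. Thus Lemma 3.1, applied to $f/L_v$, gives

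$$\mathbb E\max_{n\le N}\exp\frac{\Phi_n(f)-\eta'n\sigma^2}{L_v}\le N^{o(1)},\qquad\Phi_n(f):=Z_n-n\,\mathbb E\chi(f_0), \tag{13}$$

whenever $\sigma^2=O((\log N)/N)$.

*Step 2: a tail bound.* For each fixed $x>0$, uniformly in $v$,

$$\mathbb P\Big(\max_{N/2<n\le N}\Lambda_n(v)>x\log N\Big)\le N^{-(1-2\eta)x/L_v+o(1)} . \tag{14}$$

To prove this, note that $\Lambda_n(v)=\max_{|f|\le B}\Phi_n(f)$. Moreover, $\Phi_n$ is a sum of concave functions of the separate values $f(w)$, each vanishing at zero.

If $\Lambda_n(v)>x\log N$, scale the maximizer down to obtain $f$ with $\Phi_n(f)=x\log N$. Each summand is then nonnegative. Since $\chi''\ge e^{-B}$ on $[-B,B]$,

$$x\log N\ge\Phi_n(f/2)\ge\tfrac12\Phi_n(f)+\tfrac18e^{-B}n\sigma^2 ,$$

so $n\sigma^2\le4e^Bx\log N$.

Replace each $f(w)$ with $|f(w)|<1/N$ by zero; this loses at most $1$ in its summand. Round the other values toward zero to the grid $\{\pm B(1-\eta)^i\}$; by concavity this keeps a fraction $1-\eta$ of each summand. The resulting function has no larger $\sigma^2$ and satisfies

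$$\Phi_n(f)-\eta'n\sigma^2\ge(1-2\eta)x\log N-|A|^{k+1} .$$

Only $N^{o(1)}$ such grid functions exist, so (13) and Markov's inequality prove (14).

*Step 3: all nodes at once.* Let $N$ run through the powers of two. Among the strings shorter than $C_1\log N$, apply (14)

- with $x=\varepsilon/4$ to the $O(\log N)$ irregular ones;
- with $x=\gamma+\varepsilon/4$ to the regular ones in $V_N$;
- with $x=C_5$ to all regular ones.

In each case the total probability is at most a negative power of $N$. For longer strings, (9)–(11) give $\Lambda_n(v)\le B+1$. Hence, almost surely for large $N$ and $N/2<n\le N$,

$$\Lambda_n(v)\le C_5\log N\ \text{ for all }v,\qquad\Lambda_n(s)\le(\gamma+\varepsilon/4)\log N\ \text{ for }s\in V_N .$$

*Step 4: trees of any size.* Classify the internal nodes of $S$ by their length modulo $k$. One class $\mathcal C$ has at most $m(S)/k$ members. Every leaf of $S$ has an ancestor in $\mathcal C\cup\{s\}$ within distance $k$. By the subadditivity and Lipschitz properties of $d_B$,

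$$D_n(S)\le\Lambda_n(s)+\sum_{v\in\mathcal C}\Lambda_n(v)+O(m(S))\le\Big(\gamma+\frac\varepsilon4+\frac\varepsilon4m(S)\Big)\log N+O(m(S)).$$

The implied constant is random but does not depend on $n$, $s$ or $S$. As $m(S)\ge1$, the claim follows. ∎

*Proof of Lemma 3.3:* Fix $p$, and let $\beta_u=\sum_aQ(a|u)^\theta p(a)^{1-\theta}\le1$. Minimizing over $r(u)$ in Definition 2.2 gives $Q(u)(1-\beta_u^{1/\theta})/(1-\theta)$, which is at least $Q(u)(1-\beta_u)/(1-\theta)$. Therefore

$$I_\theta(S)\ge\theta\min_p\sum_{u\in S}Q(u)\sum_ah_\theta\big(Q(a|u),p(a)\big). \tag{15}$$

For $\theta=1$ the two sides are equal.

(a) Take $\theta=1/2$, and mix the minimizer in (15) with the uniform distribution, giving the latter weight $1/n$. By convexity, each squared Hellinger distance $\sum_a(\sqrt{Q(a|u)}-\sqrt{p(a)})^2$ increases by at most $2/n$. All ratios $Q(a|u)/p(a)$ are now at most $n|A|$, so (8) proves the claim.

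(b) The minimizer in (15) is proportional to $w_a^{1/\theta}$, where $w_a=\sum_uQ(u)Q(a|u)^\theta/Q(s)$. Since $Q(a|s)\le w_a\le Q(a|s)^\theta$, it satisfies $p(a)\ge Q(a|s)^{1/\theta}$. Thus $Q(a|u)/p(a)\le q^{-1/\theta}$ whenever $Q(ua)>0$. Apply (7).

(c) Since $\partial h_\theta/\partial y=(1-(x/y)^\theta)/\theta$ tends to $-\infty$ as $y\downarrow0$, a minimizing $\pi=rp$ is strictly positive. Put $t(u,a)=Q(ua)/\pi(u,a)$ and $\bar r=r/\sum_ur(u)$. The first-order conditions are

$$\sum_ap(a)t(u,a)^\theta=1,\qquad\sum_u\bar r(u)t(u,a)^\theta=1 .$$

By hypothesis, $t(u,a)t(u',a')\le R\,t(u,a')t(u',a)$. Raise this to the power $\theta$ and average with the weights $\bar r(u')p(a')$. The result is $t(u,a)\le R$, and (7) applies. ∎

*Proof of Lemma 3.4:* As in [5], [9], the argument uses the martingale structure available at a context.

First consider the dropped times. Let $Y_t$ be minus the logarithm of the conditional probability, given $\mathcal F_{t-1}$, of the observed symbol $X_t$. Then $\mathbb E[e^{Y_t/2}|\mathcal F_{t-1}]\le|A|$. Hence

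$$\sum_{l\ge0,\,m\ge1}(l+1)^{-2}(2|A|)^{-m}\exp\Big(\frac12\sum_{t=l+1}^{l+m}Y_t\Big)$$

has finite mean and is almost surely finite. For $s\in W_n$ and $p=Q(\cdot|s)$, the last sum in (6) is therefore $m(S)\,O(\log\log n)$, uniformly in $s$ and $S$. By (5), if $s$ is internal in $\hat T_n$, then some $S\in\mathcal G(s)$ satisfies

$$\sum_{u\in S}F_p\big(N_n(u\cdot)\big)\ge(c-o(1))\,m(S)\log n . \tag{16}$$

Choose $0<\eta<1/2$ and $c'$ with $\gamma_0<c'<(1-4\eta^2)c$. Let $N$ be a power of two and $N/2<n\le N$. Given an empirical distribution $\hat p$, round each $e_a=\sqrt{\hat p(a)}-\sqrt{p(a)}$ upward to a point $e_a'$ of the grid $\{\pm(1+\eta)^i/\sqrt N:\ i\ge0\}$. Then $0\le e_a'-e_a\le\eta|e_a|+2/\sqrt N$.

Put $y_a=(\sqrt{p(a)}+e_a')^2\ge\hat p(a)$ and $p'=y/|y|$. By (8), the relative entropy satisfies

$$D(\hat p\|p')\le\sum_ah_1(\hat p(a),y_a)\le2\sum_a(e_a'-e_a)^2\le4\eta^2D(\hat p\|p)+16|A|/N .$$

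The distribution $p'$ belongs to a deterministic set of size $N^{o(1)}$. Applying this at each leaf, (16) implies that for some choice of $p_u'$, $u\in S$, from that set,

$$\prod_{u\in S,\,a}\big(p_u'(a)/p(a)\big)^{N_n(ua)}\ge N^{c'm(S)} .$$

For fixed $S$ and $(p_u')$, the left side is a nonnegative supermartingale in $n$ with mean at most one, because $s$ is a context. It ever reaches the right side with probability at most $N^{-c'm(S)}$.

There are at most $2^{|A|m+1}$ trees in $\mathcal G(s)$ with $m$ internal nodes, and each has at most $|A|m$ leaves. The union bound gives total probability at most

$$|W_N|\sum_{m\ge1}N^{-(c'-o(1))m}\le N^{\gamma_0-c'+o(1)} .$$

This is summable over the powers of two. ∎

*Proof of Theorem 2.4:* Let $V_n$ be the set of internal nodes of $T_0$ shorter than $K(n)$. Taking $\pi=0$ shows that $\Delta_\theta(s)\le Q(s)/(1-\theta)$. Thus, for large $n$, (3) forces $Q(s)\ge1/n$ for all $s\in V_n$. By (10), these nodes have length $O(\log n)$. There are at most $n$ of each length, so $\gamma\le1$.

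Since $c\ge2$ for $|A|\ge3$ and $c=1/2$ for $|A|=2$, in all cases $\gamma_0<c$. Lemma 3.4 therefore excludes overestimation.

For underestimation, fix $0<\eta<1$ and take $B\ge1$ so large that $e^{-(1-\theta)B}\le\eta\theta$ and $e^{-\theta B}\le\eta(1-\theta)$. Then for all $x,y,z\ge0$,

$$(1-\eta)h_\theta(y,z)\le\frac{d_B(x,y)}{1-\theta}+\frac{h_1(x,z)}\theta . \tag{17}$$

To see this, let $|t|\le B$. Use $f=-(1-\theta)t$ in the definition of $d_B$, together with $h_1(x,z)\ge\theta tx-z(e^{\theta t}-1)$. The terms in $x$ cancel, leaving

$$\theta d_B(x,y)+(1-\theta)h_1(x,z)\ge\theta y(1-e^{-(1-\theta)t})+(1-\theta)z(1-e^{\theta t}).$$

If $|\log(y/z)|\le B$, the choice $t=\log(y/z)$ makes the right side equal to $\theta(1-\theta)h_\theta(y,z)$. Otherwise, the nearer endpoint $t=\pm B$ makes it at least $(1-\eta)(\theta y+(1-\theta)z)$. This proves (17).

Suppose that $s\in V_n$ is a leaf of $\hat T_n$, and let $S\in\mathcal G(s)$. Sum (17) with $x=N_n(ua)$, $y=nQ(ua)$ and $z=\pi(u,a)$, where $\pi$ minimizes the left side of (6). By homogeneity of $h_\theta$, (4), and Lemma 3.2,

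$$(1-\eta)\,nI_\theta(S)\le\frac{D_n(S)}{1-\theta}+\frac{G_n(S)}\theta\le\Big(\frac{\gamma+\varepsilon}{1-\theta}+\frac c\theta\Big)m(S)\log n .$$

Eventually almost surely, this holds for all such $s$ and $S$. For small $\eta$ and $\varepsilon$ it contradicts (3). ∎

*Proof of Corollary 2.5:* In each case (3) is verified. Parts (a) and (b) follow from Lemma 3.3(a) and (b) with $\theta=1/2$. Part (c) follows from Lemma 3.3(b) with $\theta$ close to one.

For (d), choose $\theta$ with $c/\theta+\gamma/(1-\theta)<\liminf x_n$. This is possible because the infimum over $\theta$ is $(\sqrt c+\sqrt\gamma)^2$. The constant $R$ in Lemma 3.3(c) is finite for every $s$, and tends to one uniformly as $l(s)\to\infty$. This handles all sufficiently long internal nodes. Each of the finitely many others has a fixed positive $\Delta_\theta(s)$, since $\Delta_1(s)>0$ by martingale convergence. ∎

*Proof of Theorem 2.6:* For each length $l$ at which $T_0$ has internal nodes, fix one, $s_l$, that minimizes $\Delta_1$. Apply Lemma 3.2 to $V_n=\{s_l:\ l\le\log^2n\}$, with $\gamma=0$, $B=1$, and a small $\varepsilon'$.

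Suppose that $\hat T_n|_K=T_0|_K$ and $\delta_1(K)\le(c-\varepsilon)(\log n)/n$. Then some $s=s_l$ with $\Delta_1(s)=\delta_1(K)$ is internal in $\hat T_n$. It occurs at least twice in the sample, so $s\in V_n$ by (11). Let $S$ be the part of $\hat T_n$ growing from $s$, and let $p=Q(\cdot|s)$.

Regard $F_p(x)$ as a function of $z=(\sqrt{x_a})$, with $a$ in the support of $p$. Put $r_a=x_a/(|x|p(a))\le1/q$. Then

$$F_p=|x|\sum_ap(a)(r_a\log r_a-r_a+1),\qquad\|\nabla_zF_p\|^2=4|x|\sum_ap(a)r_a\log^2r_a .$$

The ratio $r\log^2r/(r\log r-r+1)$ extends continuously to $[0,1/q]$, so it is bounded there by some $C_q$. Hence $\sqrt{F_p}$ is $\sqrt{C_q}$-Lipschitz in $z$. Also $\sum_uF_p(nQ(u\cdot))=nI_1(S)$. Minkowski's inequality and (9) give

$$\Big(\sum_{u\in S}F_p(N_n(u\cdot))\Big)^{1/2}\le\sqrt{nI_1(S)}+2\sqrt{C_qD_n(S)}\le\big(\sqrt{c-\varepsilon}+2\sqrt{C_q\varepsilon'}\big)\sqrt{m(S)\log n}.$$

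The dropped times contribute at most $m(S)\log(1/q)$ to (6). For small $\varepsilon'$ and large $n$, this contradicts (5). ∎

*Proof of Corollary 2.7:* The upper bound follows from Theorem 2.6. For the lower bound take $K(n)=K^*(C(\log n)/n)$, which is nondecreasing for $n\ge3$. By Remark 2.3 and (10), $K(n)=O(\log n)$ and $\gamma\le1$. The growth assumptions give $\gamma_0=0$ in the binary case, and $\gamma=0$ in the last assertion. Apply Corollary 2.5(b) and (c). ∎

*Proof of Theorem 2.8:* Fix a symbol $0\in A$ and $\eta>0$ with $\gamma'=\gamma(1+\eta/\log|A|)<1$. Put $\nu=(1-\gamma')/5$. Transition kernels $g_j$ of order at most $k_j$, with stationary laws $Q_j$, are constructed inductively. All of them will be at least $e^{-\eta}/|A|$. Start with $k_0=0$ and the uniform kernel.

At stage $j$, asymptotic notation refers to $k_j\to\infty$ with the earlier stages fixed. The value of $k_j$ is then chosen so large that the error terms tend to zero with $j$.

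*Construction.* Write $n=n_j=\lceil|A|^{k_j/\gamma}\rceil$, and put

$$\mathcal V_j=\{s\succeq0^{k_{j-1}}:\ l(s)\le k_j-2\}\cup\{0^{k_j-1}\},$$

$$\mathcal U_j=\{s\in\mathcal V_j:\ l(s)=k_j-2,\ s\ne0^{k_j-2}\}.$$

Then $|\mathcal U_j|=n^{\gamma-o(1)}$. Let $\bar p=g_{j-1}(\cdot|0^{k_{j-1}})$, and let $\xi$ have mean zero and variance one under $\bar p$. For each string $s$, let $\zeta_s$ have mean zero and variance one under $b\mapsto Q_{j-1}(bs)/Q_{j-1}(s)$. These functions are bounded independently of $s$ and $k_j$, because $Q_{j-1}$ is a fixed positive Markov chain. Define

$$e_s(y)=\Big(\frac{2y\log n}{nQ_{j-1}(s)}\Big)^{1/2}.$$

Put $\varepsilon_s=e_s(x)$ for $s\in\mathcal U_j$, and $\varepsilon_s=\bar\varepsilon:=\max_{s'\in\mathcal V_j}e_{s'}(x)$ for the other $s\in\mathcal V_j$. For a past $\omega$, let

$$g_j(a|\omega)=g_{j-1}(a|\omega)+\bar p(a)\xi(a)\sum_{s\in\mathcal V_j,\ b\in A:\ bs\preceq\omega}\varepsilon_s\zeta_s(b).$$

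Strings of length at most $k_j$ have $Q_{j-1}$-probability at least $n^{-\gamma'}$. Hence $|g_j-g_{j-1}|\le n_j^{-2\nu}$ for large $k_j$. Let the $k_j$ grow so fast that the lower bound $e^{-\eta}/|A|$ is preserved and $\sum_{i>j}n_i^{-2\nu}\le n_j^{-2}$.

The limit kernel $g$ is positive and Hölder continuous. Such a kernel has a unique stationary law $Q$, and this law is exponentially $\psi$-mixing [4], [21]. Moreover,

$$Q(w)/Q_{j-1}(w)=1+O(n_j^{-\nu})\quad\text{uniformly for }l(w)\le n_j^\nu . \tag{18}$$

Indeed, the law of $k_{j-1}$-blocks is invariant for a matrix within $O(n_j^{-2\nu})$ of a fixed irreducible one, and each further symbol contributes a factor $1+O(n_j^{-2\nu})$. The same estimate holds for any stationary law whose kernel is within $2n_j^{-2\nu}$ of $g_{j-1}$.

*Information at the nodes.* For $s\in\mathcal V_j$,

$$Q(a|bs)=p_s(a)+\bar p(a)\xi(a)\varepsilon_s\zeta_s(b)+o(\varepsilon_s), \tag{19}$$

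where $p_s=\bar p+o(1)$ collects the terms of $g_j$ determined by $s$. To verify this, note that the terms of $g_j$ indexed by strings $s'\succeq bs$ have conditional mean zero under $Q_{j-1}$. By (18), they contribute $O(k_j\bar\varepsilon n^{-\nu})$ under $Q$. For $s\in\mathcal U_j$ these terms are absent, as are the terms from later stages, so (19) is exact. For other $s$, later stages contribute $O(n^{-2})=o(\varepsilon_s)$.

A second-order expansion now gives

$$I_1(\{bs:b\in A\})=(1+o(1))Q(s)\varepsilon_s^2/2\ge(x-o(1))(\log n_j)/n_j .$$

Thus the internal nodes of $T_0$ are exactly the members of $\bigcup_j\mathcal V_j$. Put $K(n)=k_j$ for $n_j\le n<n_{j+1}$. Both exponents equal $\gamma$, and $\liminf x_n\ge x$.

*Parts (a) and (b).* In case (a), let $\mathcal U=\mathcal U_j$ and $x_0=x$, and choose $0<y<c$ with $(\sqrt y-\sqrt{x_0})^2<\gamma$. In case (b), let $\mathcal U$ be the set of children of $\mathcal U_j$, which are contexts. Put $x_0=0$ and $p_s=Q(\cdot|s)$ for $s\in\mathcal U$, and choose $1/2<y<\gamma$. In both cases define

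$$p^y_{bs}=p_s+\bar p\,\xi\,\zeta_s(b)\,e_s(y),\qquad\mu_{bs}=nQ(bs)\ge n^{5\nu}.$$

Each string $bs$, $s\in\mathcal U$, ends with a context. Hence the symbols following the successive occurrences of these strings form independent i.i.d. sequences, with laws $p_{bs}^{x_0}$. This is the usual representation in which the next symbol is read from a separate stack for each string; see [3].

Let $E_s$ be the following event: for every $b$ and every $M$ with $|M/\mu_{bs}-1|\le n^{-\nu}$, the empirical law of the first $M$ entries of stack $bs$ is within $(\log n)^{1/4}\mu_{bs}^{-1/2}$ of $p^y_{bs}$.

If the entries involved had the laws $p^y_{bs}$, then $E_s$ would have probability $1-o(1)$, by Kolmogorov's maximal inequality. The relative entropy of this modified law from the true one is $((\sqrt y-\sqrt{x_0})^2+o(1))\log n$. The data processing inequality therefore gives

$$\mathbb P(E_s)\ge n^{-(\sqrt y-\sqrt{x_0})^2-o(1)} .$$

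The events $E_s$ are independent, and $|\mathcal U|=n^{\gamma-o(1)}$. Thus, almost surely for all large $j$, one of them occurs.

By Lemma 3.2 and (9), $|N_n(bs\cdot)|=\mu_{bs}+O(\sqrt{\mu_{bs}\log n})$, which lies in the range of $M$ above. On $E_s$, a second-order expansion in (6), with $p$ the pooled empirical law, gives

$$G_n(\{bs:b\in A\})=(y+o(1))\log n .$$

Suppose that $\hat T_n|_{k_j}=T_0|_{k_j}$. In case (a), the node $s$ is internal in $\hat T_n$ and its children are leaves, which contradicts (5). In case (b), $s$ is a leaf, which contradicts (4).

*Part (c).* For $s\in\mathcal U_j$, let $Q_j^s$ be the stationary law obtained by replacing $\varepsilon_s$ by zero in $g_j$. This removes the single internal node $s$, so the corresponding trees are distinct. By (18) and the chain rule, the relative entropy of $Q_j^s$ from $Q_j$ on $n_j$ symbols is at most $(x+o(1))\log n_j$.

By Fano's inequality, for some $s$ the prescribed estimator errs under $Q_j^s$ with probability at least $1-x/\gamma-o(1)$. Continue the construction from this $Q_j^s$. The estimates at the remaining nodes are unchanged. By (18) at stage $j+1$, the error probability under the final law $Q$ differs by $o(1)$. Errors therefore occur infinitely often with positive probability. ∎

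*Proof of Theorem 2.9:* Since $\gamma_0\le\alpha\log|A|<1/2\le c$, Lemma 3.4 excludes overestimation. Cutting the given trees $S$ at the leaves of $T_0$ preserves $I_1(S)$ and does not increase $m(S)$. Their leaves may thus be assumed to be nodes of $T_0$.

Consider the strings $w=ua$ with $u$ a node of $T_0$ of length at most $\alpha\log N$. By hypothesis, the number of occurrences of $w$ at $j$ consecutive positions has variance $O(jQ(w)\log N)$. The Rademacher–Menshov inequality gives

$$\mathbb E\max_{n\le N}\big(N_n(w)-nQ(w)\big)^2=O\big(NQ(w)\log^3N\big).$$

Use $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$, sum over the $O(N^{\alpha\log|A|})$ strings, and apply Markov's inequality along the powers of two. For $\alpha\log|A|<\varepsilon'<\varepsilon$, eventually almost surely,

$$\sum_w\Big(\sqrt{N_n(w)}-\sqrt{nQ(w)}\Big)^2\le n^{\varepsilon'} .$$

The triangle inequality, (6), and (8) now give $nI_{1/2}(S)\le4n^{\varepsilon'}+4G_n(S)$. By Lemma 3.3(a), $G_n(S)\ge m(S)\,n^{\varepsilon-o(1)}$. In view of (4), underestimation is excluded. ∎

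## IV. DISCUSSION

The rate $(\log^{1+\varepsilon}n)/\sqrt n$ in [19] comes from bounding separately the fluctuations of two log-likelihoods whose difference is much smaller than either. Lemma 3.2 instead controls the whole table of counts. A tree $S$ is charged $\gamma\log n$ once, for the choice of its root, and only $\varepsilon\log n$ for each internal node. This sharpens the large-scale typicality bounds of [5], [6] in the form needed here. The resulting constant $(\sqrt c+\sqrt\gamma)^2$ has the same shape as the thresholds for exact variable selection in sparse Gaussian models [11].

As an example, consider a binary process in which a past ending with $10^k$ is followed by $1$ with probability $p_0$ for even $k$ and $p_1$ for odd $k$, where $p_0\ne p_1$ lie in $(0,1)$. This is a function of a finite irreducible aperiodic Markov chain, and its internal nodes are the strings $0^k$. Put $\beta=-\frac12\log((1-p_0)(1-p_1))$. Remark 2.3 and a single split show that $\Delta_1(0^k)$ lies between two positive multiples of $e^{-\beta k}$. Corollary 2.7 then gives, almost surely,

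$$\hat K_n=\frac{\log n-\log\log n}\beta+O(1).$$

The condition of [19] cannot hold beyond the level $(\log n)/(2\beta)+O(1)$.

Several questions are not settled here. For $\gamma>0$, the constant $(\sqrt c+\sqrt\gamma)^2$ is optimal over the class of processes, while an individual process may have a threshold between this constant and $c$. No converse was proved without non-nullness, and it was not determined whether the extra logarithm in Corollary 2.5(a) is necessary. The binary boundary case $\gamma_0=1/2$ and incomplete context trees were not treated.
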